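# The Sharp Iteration Exponent of a Full-Newton-Step Infeasible Interior-Point Method for Linear Complementarity Problems with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Linear Complementarity Problems (*LCP*) of order $n$ whose matrix is positive definite with condition number at most a fixed $\kappa>1$. Let
$$\alpha(\kappa)=\Big(2+\frac4\pi\arctan\frac1{\sqrt\kappa}\Big)^{-1},$$
which lies strictly between $1/3$ and $1/2$. We run the full-Newton-step infeasible method of Lešaja and Ozen from a suitably scaled point that dominates the solution, and choose its barrier update by backtracking. It then needs $O(n^{\alpha(\kappa)}\log n)$ iterations for each constant-factor reduction of the gap and the residual. The exponent is sharp for every $\kappa$, even for symmetric matrices: on an explicit problem, one such reduction takes $\Omega((n/\log n)^{\alpha(\kappa)})$ iterations. The lower bound also holds for feasible methods that start at a specified central point, take full or damped Newton steps in a fixed wide neighborhood, and do not increase the gap.

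**Key words:** linear complementarity problems, infeasible interior-point method, full-Newton-step, condition number, iteration lower bound

## 1. Introduction

The problem studied in this paper is the *LCP*
$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\quad s\ge0, \tag{1}$$
where $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, and $xs$ is the component-wise product. It is called monotone if $M$ is positive semidefinite, not necessarily symmetric.

Interior-Point Methods (*IPMs*) reduce the gap $x^Ts$ of a monotone *LCP* by a constant factor in $O(\sqrt n)$ iterations, either from a well-centered feasible point [6] or through a homogeneous model [17]. Following Roos [13], Lešaja and Ozen [7] proposed an infeasible *IPM* in which an iteration is a single full Newton step. The barrier parameter is multiplied by $1-\theta$ in each iteration, and their analysis takes $\theta$ of order $1/n$. In their experiments, constant values of $\theta$ almost always worked.

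It is natural to ask how much of this difference can be explained by good conditioning of the matrix. Dunagan, Spielman and Teng [4, Section 1.7] raised the analogous question for linear programs: does well-conditioned input always lower the iteration count, or can it still require a power of $n$?

We show that for the *LCP* both things happen, and we determine the power. For condition number at most $\kappa$, the worst-case number of iterations per constant-factor reduction is $n^{\alpha(\kappa)}$ up to logarithmic factors, where
$$\alpha=\alpha(\kappa)=\Big(2+\frac4\pi\arctan\frac1{\sqrt\kappa}\Big)^{-1}. \tag{2}$$
The upper bound (Theorem 4.1) is attained by the method of [7] with $\theta$ chosen by backtracking. The method does not need to know $\kappa$. The lower bound (Theorem 5.1 and Corollary 5.2) applies to this method, and also to short-step and long-step Newton methods in fixed neighborhoods of the central path. It shows in addition that a condition number of $\log^2n$ already forces $\sqrt n$ iterations, up to logarithmic factors.

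| $\kappa$ | $\to1$ | $3$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha(\kappa)$ | $1/3$ | $3/8$ | $0.418\ldots$ | $0.470\ldots$ | $1/2$ |

Table 1: *The iteration exponent*

These results concern *IPMs* and not the complexity of the problem itself. For fixed $\kappa$, fixed-point iterations such as the modulus method [1] converge at a rate independent of $n$.

Counting iterations by an integral along the central path goes back to Sonnevend, Stoer and Zhao [14, 18], who obtained exponents below $1/2$ for special linear programs. Vladu [16] obtained the exponent $1/3$ for quadratic problems with symmetric M-matrices, using their sign pattern. The recent bound of Ma, Végh and Vladu [10] for sufficient matrices improves the dependence on the handicap, and is of order $\sqrt n$ in the monotone case. We know of no earlier exponent below $1/2$ for path following that assumes only a bounded condition number.

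For linear programming, lower bounds of order $n^{1/3}$ and nearly $\sqrt n$ were given by Todd and Ye [15] and by Deza, Nematollahi and Terlaky [3]. Those examples do not give *LCPs* with positive definite matrices.

Our upper bound rests on a higher integrability estimate for the velocity of the central path. It is in the spirit of Meyers' estimate for elliptic equations [11]: a contraction remains a contraction in a slightly stronger norm. The norm here is a fractional Sobolev norm in the path parameter. Bourdaud and Meyer [2] proved that $f\mapsto|f|$ is bounded in the relevant spaces. We need the value of the constant, which we have not seen in the literature, and this is where the arctangent in (2) comes from.

Section 2 describes the algorithm. Section 3 analyzes one iteration and the central path, and Section 4 derives the iteration bound. Section 5 proves the lower bound, and Section 6 concludes.

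## 2. Algorithm

Operations on vectors are component-wise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. We assume $n\ge8$. The symbol $c$ denotes positive absolute constants, and $c_\kappa$ denotes positive constants depending only on $\kappa$. Both may change from line to line.

We say that $M$ has *condition number at most* $\kappa>1$ if, for some $\lambda>0$,
$$\Big\|M-\frac{\kappa+1}2\lambda I\Big\|\le\frac{\kappa-1}2\lambda. \tag{3}$$
For symmetric $M$ this says that the eigenvalues lie in $[\lambda,\kappa\lambda]$. Every positive definite matrix satisfies (3) for some $\kappa$, and then (1) has a unique solution $(x^*,s^*)$.

The *standard start* is
$$x^0=\gamma_pe,\quad s^0=\gamma_de,\quad\mu^0=\gamma_p\gamma_d,\qquad\|x^*\|_\infty\le\gamma_p,\quad\|s^*\|_\infty\le\gamma_d=\|M\|\gamma_p. \tag{4}$$
This is the start used in [7], with the ratio $\gamma_d/\gamma_p$ specified. The ratio can always be met by increasing one of the two numbers. Put $r^0=s^0-Mx^0-q$ and $\nu=\mu/\mu^0$. The $\mu$-center $(x(\mu),s(\mu))$ is the positive solution of
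$$s-Mx-q=\nu r^0,\qquad xs=\mu e. \tag{5}$$
Proximity to it is measured by
$$\delta(x,s;\mu)=\tfrac12\|v-v^{-1}\|,\qquad v=\sqrt{xs/\mu}.$$
We also allow a *feasible start*, that is, any $(x^0,s^0)>0$ and $\mu^0>0$ with $r^0=0$ and $\delta(x^0,s^0;\mu^0)\le1/5$.

The search direction is that of [7]:
$$M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=(1-\theta)\mu e-xs. \tag{6}$$
A full step multiplies the residual $\nu r^0$ by $1-\theta$. The solution of (6) is affine in $\theta$. Hence, after one factorization and two solves, each value of $\theta$ can be tested in $O(n)$ operations.

> **Input:** accuracy $\epsilon>0$; a standard or feasible start $(x,s,\mu)=(x^0,s^0,\mu^0)$; $\nu=1$.
>
> **while** $\max(x^Ts,\|s-Mx-q\|)\ge\epsilon$ **do**
>
> 1. Take the first $\theta$ among $\frac12,\frac14,\frac18,\ldots$ for which the solution of (6) satisfies $(x+\Delta x,s+\Delta s)>0$ and $\delta(x+\Delta x,s+\Delta s;(1-\theta)\mu)\le\frac15$.
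> 2. Set $(x,s)=(x+\Delta x,s+\Delta s)$, $\mu=(1-\theta)\mu$, $\nu=(1-\theta)\nu$.
>
> **end**

Figure 1: *Algorithm*

Dividing $M,q,s,\mu$ by a common positive number does not change the chosen values of $\theta$. In the analysis we therefore take $\lambda=\kappa^{-1/2}$, so that $\|M\|\le\sqrt\kappa$. For the standard start, $r^0=(s^0-s^*)-M(x^0-x^*)$ has norm at most $2\gamma_d\sqrt n$. Thus both starts satisfy
$$\|r^0\|\le2\kappa^{1/4}\sqrt{n\mu^0}. \tag{7}$$

We use the modulus form of the *LCP* [1], with the notation
$$z=x-s,\qquad w=x+s,\qquad C=(I+M)^{-1}(I-M),\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Since $\arctan\rho=\pi/4-\arctan\kappa^{-1/2}$, we have $1/\alpha=3-\frac4\pi\arctan\rho$.

**Lemma 1.** *We have $\|C\|\le\rho$, and the equation $s-Mx-q=r$ is equivalent to*
$$z=Cw-(I+C)(q+r). \tag{8}$$
*The $\mu$-center exists, is unique, and depends smoothly on $\mu>0$.*

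**Proof.** Condition (3) says that $\|h\|^2+\|Mh\|^2\le(\kappa^{1/2}+\kappa^{-1/2})h^TMh$ for all $h$. This is equivalent to $\|h-Mh\|\le\rho\|h+Mh\|$, so $\|C\|\le\rho$. Equation (8) follows by substitution, because $2(I+M)^{-1}=I+C$.

Finally, $x,s>0$ and $xs=\mu e$ hold exactly when $w=\sqrt{z^2+4\mu e}$. With this $w$ and $r=\nu r^0$, the right side of (8) is a contraction in $z$ and is smooth in $(z,\mu)$. ∎

## 3. Analysis of the *Algorithm*

We first relate the accepted value of $\theta$ to the velocity of the central path, as in [14, 18]. Define
$$u=\frac{\mu\,x'(\mu)}{x(\mu)},\qquad\bar u=\frac{\mu\,s'(\mu)}{s(\mu)},\qquad g(\mu)=\|u\|_4+\|\bar u\|_4.$$
Differentiating (5) gives
$$u+\bar u=e,\qquad s(\mu)\bar u-M(x(\mu)u)=\nu r^0. \tag{9}$$
In particular $g\ge1$.

**Lemma 2.** *Let $(x,s)>0$ have residual $\nu r^0$ and $\delta(x,s;\mu)\le1/5$. Then every $\theta$ with $0<\theta\le1/(10g(\mu))$ passes the test in the Algorithm.*

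**Proof.** Put $\xi=x/x(\mu)$ and $\zeta=s/s(\mu)$. Since $\xi\zeta=v^2$, we can write $\xi=v\exp(y)$ and $\zeta=v\exp(-y)$. We use $\|\log v\|\le\delta\le0.2$ and the inequality $\|\exp(h)-e\|\le\exp(\|h\|)-1$.

Monotonicity gives $(\xi-e)^T(\zeta-e)\ge0$, that is,
$$\sum_i2v_i(\cosh y_i-1)\le\|v-e\|^2.$$
Hence $\|y\|\le\exp(0.1)(\exp(0.2)-1)<0.25$. Both $\|\xi-e\|$ and $\|\zeta-e\|$ are therefore at most $\exp(0.45)-1<0.57$.

Let $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, and put
$$a=d_x+\theta vu/\xi,\qquad b=d_s+\theta v\bar u/\zeta.$$
By (6) and (9), $M(xa/v)=sb/v$, so $a^Tb\ge0$. Moreover,
$$a+b=v^{-1}-v+\theta v^{-1}\big((\zeta-e)u+(\xi-e)\bar u\big),$$
which has norm at most $0.4+0.057\exp(0.2)<0.47$. Therefore
$$\|d_x\|_4+\|d_s\|_4\le0.47\sqrt2+0.1\exp(0.25)<0.8.$$
As $v_i\ge\exp(-0.2)>0.8$, the new point is positive.

Its scaled vector satisfies $(v^+)^2=e+d_xd_s/(1-\theta)$, where $\|d_xd_s\|\le0.16$ and $\theta\le0.1$. Thus $\|(v^+)^2-e\|\le0.18$, and the new proximity is at most $0.09/\sqrt{0.82}<1/5$. ∎

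**Lemma 3.** *The function $1/g$ is $\frac12$-Lipschitz in $\log\mu$.*

**Proof.** Let dots denote derivatives along the path with respect to $\log\mu$. By (5), $\ddot s-\dot s=M(\ddot x-\dot x)$. Also
$$\ddot x-\dot x=x(\dot u-u\bar u),\qquad\ddot s-\dot s=s(-\dot u-u\bar u).$$
Monotonicity gives $\|\dot u\|\le\|u\bar u\|\le g^2/4$. Hence $|\dot g|\le2\|\dot u\|_4\le g^2/2$ almost everywhere. ∎

**Corollary 3.1.** *The Algorithm is well defined. If an iteration changes $\mu_1$ to $\mu_2$, then*
$$\int_{\mu_2}^{\mu_1}g(\mu)\frac{d\mu}\mu\ge\frac1{21}.$$

**Proof.** By Lemma 2, $\log(\mu_1/\mu_2)\ge\theta\ge1/(20g(\mu_1))$. By Lemma 3, $g\ge\frac{40}{41}g(\mu_1)$ while $\log\mu$ is within $1/(20g(\mu_1))$ of $\log\mu_1$. ∎

It remains to bound the integral of $g$. Fix $0<\sigma<1/2$ and put $p=2+2\sigma$. For a Lipschitz function $f$ on $\mathbb R$ whose derivative has compact support, define
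$$[f]^2=\frac1{2\pi}\int|\xi|^{2\sigma}\,|\widehat{f'}(\xi)|^2\,d\xi=\frac{\Gamma(1+2\sigma)\sin\pi\sigma}{2\pi}\iint\frac{|f'(t)-f'(y)|^2}{|t-y|^{1+2\sigma}}\,dt\,dy. \tag{10}$$
The equality is the usual consequence of Plancherel's theorem. We write $\langle\cdot,\cdot\rangle$ for the associated bilinear form. For vector-valued functions we put $[f]^2=\sum_i[f_i]^2$, so that $[Cf]\le\|C\|\,[f]$.

For a bounded interval $J=(a,b)$, let
$$d_J(t)=\frac{|(t-a)(b-t)|}{b-a}\quad(t\in\mathbb R),\qquad\text{and put}\qquad B_p=\Gamma\Big(\frac{p+1}2\Big)^2.$$
The next lemma transfers Hardy's inequality for fractional integrals [5, Theorem 329] to an interval by a Möbius map. Loss and Sloane [9] use this device for derivatives of order below one.

**Lemma 4.** *For $f\in C_c^\infty(J)$ and $t\in J$,*
$$[f]^2\ge\frac{B_p}\pi\int_Jf^2d_J^{-p},\qquad\quad\int_{\mathbb R\setminus J}\frac{d_J(y)^{(p-1)/2}}{|t-y|^{p+1}}\,dy=\frac{B_p}{\Gamma(p+1)}\,d_J(t)^{-(p+1)/2}.$$

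**Proof.** First let $F\in C_c^\infty(0,\infty)$, and let $h$ be its Riemann–Liouville derivative of order $1+\sigma$. Then $\|h\|_{L^2}=[F]$ and
$$t^{-1-\sigma}F(t)=\frac1{\Gamma(1+\sigma)}\int_0^1(1-y)^\sigma h(ty)\,dy.$$
By Minkowski's inequality and the beta integral, the left side has $L^2$ norm at most $\sqrt\pi\,[F]/\Gamma(\sigma+3/2)$. That is,
$$[F]^2\ge\frac{B_p}\pi\int_0^\infty F^2t^{-p}\,dt. \tag{11}$$

The map $\phi(t)=(a+bt)/(1+t)$ takes $(0,\infty)$ onto $J$. It takes the negative axis onto the complement of $J$, up to finitely many points. It satisfies
$$|\phi(t)-\phi(y)|^2=\phi'(t)\phi'(y)|t-y|^2,\qquad d_J(\phi(t))=|t|\,\phi'(t). \tag{12}$$
For complex $\omega$ with $\operatorname{Re}\omega>-1$, put
$$F_\omega=(\phi')^{(1-\omega)/2}f\circ\phi\in C_c^\infty(0,\infty),\qquad E_\omega(f)=\frac1{2\pi}\int|\xi|^\omega\hat f(\xi)\hat f(-\xi)\,d\xi.$$
For $-1<\omega<0$, $E_\omega(f)$ is a constant, depending only on $\omega$, times $\iint f(t)f(y)|t-y|^{-1-\omega}\,dt\,dy$. Hence (12) gives $E_\omega(F_\omega)=E_\omega(f)$ in that range.

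Both sides are analytic in $\omega$, so the equality holds at $\omega=p$, where it reads $[F_p]=[f]$. By (12), $\int F_p^2t^{-p}=\int f^2d_J^{-p}$. The first claim now follows from (11).

For the second, substitute $t=\phi(t_0)$ and $y=\phi(-y_0)$. By (12) the integral becomes
$$\phi'(t_0)^{-(p+1)/2}\int_0^\infty\frac{y_0^{(p-1)/2}}{(t_0+y_0)^{p+1}}\,dy_0=\frac{B_p}{\Gamma(p+1)}\big(t_0\phi'(t_0)\big)^{-(p+1)/2}.\qquad∎$$

The following lemma is the main tool. The cross-term formula (13) in its proof also appears in the study of truncations in [12].

**Lemma 5.** *Let $f$ be the sum of a constant and a function in $C_c^\infty(\mathbb R)$, and let $0$ be a regular value of $f$. Then*
$$[\,|f|\,]\le A_\sigma[f],\qquad A_\sigma=\tan\Big(\frac\pi4+\frac{\pi\sigma}2\Big).$$

**Proof.** Let $J_1,\ldots,J_N$ be disjoint bounded open intervals and let $f_j\in C_c^\infty(J_j)$. For $j\ne l$, formula (10) and an integration by parts in each variable give
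$$\langle f_j,f_l\rangle=\frac{\Gamma(p+1)\sin\pi\sigma}\pi\iint\frac{f_j(t)f_l(y)}{|t-y|^{p+1}}\,dt\,dy. \tag{13}$$
Put $h_j=d_{J_j}^{(p-1)/2}$. For $t\in J_j$ and $y\in J_l$,
$$2|f_j(t)f_l(y)|\le f_j(t)^2\frac{h_l(y)}{h_j(t)}+f_l(y)^2\frac{h_j(t)}{h_l(y)}.$$
Also $d_{J_l}(y)\le\operatorname{dist}(y,J_j)\le d_{J_j}(y)$, so $h_l(y)\le h_j(y)$. Summing over ordered pairs and using both parts of Lemma 4, we obtain
$$\begin{aligned}
\sum_{j\ne l}|\langle f_j,f_l\rangle|&\le\frac{\Gamma(p+1)\sin\pi\sigma}\pi\sum_j\int_{J_j}\frac{f_j(t)^2}{h_j(t)}\int_{\mathbb R\setminus J_j}\frac{h_j(y)}{|t-y|^{p+1}}\,dy\,dt\\
&=\sin\pi\sigma\sum_j\frac{B_p}\pi\int f_j^2d_{J_j}^{-p}\ \le\ \sin\pi\sigma\sum_j[f_j]^2.
\end{aligned}$$
Consequently, for any choice of signs,
$$\Big[\sum_j\pm f_j\Big]^2\le\frac{1+\sin\pi\sigma}{1-\sin\pi\sigma}\Big[\sum_jf_j\Big]^2=A_\sigma^2\Big[\sum_jf_j\Big]^2. \tag{14}$$

Inequality (14) extends to functions $f_j$ that are smooth on $\overline{J_j}$ and vanish outside $J_j$. Indeed, such a function has Fourier transform $O(\xi^{-2})$, so it belongs to $H^{1+\sigma}(\mathbb R)$. It is approximated in that space by shrinking its support with a dilation and then mollifying.

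Now take a smooth $\chi\ge0$ that equals $1$ near the origin and is positive exactly on a bounded interval. Put $f_R(t)=\chi(t/R)f(t)$. Since $f$ has finitely many zeros, (14) applies to the pieces of $f_R$ between its zeros. It gives $[\,|f_R|\,]\le A_\sigma[f_R]$.

For large $R$, both $f_R-f$ and $|f_R|-|f|$ are fixed multiples of $\chi(t/R)-1$. The seminorm of this function is $R^{(1-p)/2}[\chi]$, which tends to zero. Letting $R\to\infty$ completes the proof. ∎

Put
$$\sigma_*=\frac2\pi\arctan\kappa^{-1/2},\qquad\text{so that}\qquad\rho A_{\sigma_*}=1,\qquad2+2\sigma_*=1/\alpha.$$
Since $dA_\sigma/d\sigma\ge\pi$, we have
$$1-\rho A_\sigma\ge\pi\rho(\sigma_*-\sigma)\qquad(0<\sigma<\sigma_*). \tag{15}$$

**Theorem 3.2.** *Assume (3) with $\lambda=\kappa^{-1/2}$, and (7). For $0<\sigma<\sigma_*$, $p=2+2\sigma$ and $0<\bar\mu\le\mu^0$,*
$$\int_{\bar\mu/2}^{\bar\mu}\big(\|u\|_p^p+\|\bar u\|_p^p\big)\frac{d\mu}\mu\le\frac{c_\kappa\,n}{\sigma(\sigma_*-\sigma)^2}.$$

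**Proof.** Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi(t)=t$ on $[0,\log2]$, and put $\mu(t)=\bar\mu\exp(-\psi(t))$. Regard the central path as a function of $t\in\mathbb R$. Each coordinate is then a constant plus a function in $C_c^\infty$. Uniformly in $\sigma$, we have $[\sqrt\mu]\le c\sqrt{\bar\mu}$ and $[\mu]\le c\bar\mu$.

Let $Y$ be a random variable with density $\frac12(1+y^2)^{-3/2}$. Then $\mathbb E|a-Y|=\sqrt{1+a^2}$, since both sides are even, equal $1$ at $a=0$, and have the same second derivative. Hence
$$w_i=\sqrt{z_i^2+4\mu}=\mathbb E\,\big|z_i-2\sqrt\mu\,Y\big|.$$
By Sard's theorem, $Y$ is almost surely a regular value of $z_i/(2\sqrt\mu)$. In that case Lemma 5 applies to $z_i-2\sqrt\mu\,Y$. Minkowski's inequality and $\mathbb E|Y|=1$ give $[w_i]\le A_\sigma([z_i]+2[\sqrt\mu])$. Thus
$$[w]\le A_\sigma\big([z]+c\sqrt{n\bar\mu}\big).$$
On the other hand, (8), (7) and $\bar\mu\le\mu^0$ give
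$$[z]\le\rho[w]+2\|r^0\|\,[\mu]/\mu^0\le\rho[w]+c_\kappa\sqrt{n\bar\mu}.$$
These seminorms are finite, and $A_\sigma<1/\rho$. Combining the two estimates with (15) yields
$$[x]^2+[s]^2=\tfrac12\big([z]^2+[w]^2\big)\le\frac{c_\kappa\,n\bar\mu}{(\sigma_*-\sigma)^2}. \tag{16}$$

Next we use positivity, in the manner of estimates for square roots of nonnegative functions [8]. Let $f$ be one of the functions $x_i,s_i$, and fix $t$ with $f'(t)\ne0$. Let $J$ be the interval of length $h=2f(t)/|f'(t)|$ that starts at $t$ and extends in the direction in which $f$ decreases.

At the far end of $J$, the tangent line at $t$ has the value $-f(t)$, whereas $f$ is positive. Hence $\int_J|f'(y)-f'(t)|\,dy\ge f(t)$. By Cauchy–Schwarz,
$$\int_{\mathbb R}\frac{|f'(t)-f'(y)|^2}{|t-y|^{1+2\sigma}}\,dy\ge\frac{f(t)^2}{h^p}\ge\frac{f(t)^2}8\Big|\frac{f'(t)}{f(t)}\Big|^p. \tag{17}$$

For $0\le t\le\log2$, the logarithmic derivatives of $x_i$ and $s_i$ are $-u_i$ and $-\bar u_i$. At least one of $x_i^2,s_i^2$ is at least $\bar\mu/2$. Integrating (17) and using (10), we find
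$$\int_0^{\log2}\sum_i\min(|u_i|,|\bar u_i|)^p\,dt\le\frac c{\sigma\bar\mu}\big([x]^2+[s]^2\big).$$
The numbers $|u_i|$ and $|\bar u_i|$ differ by at most $1$, so the theorem follows from (16). ∎

## 4. Complexity analysis

Corollary 3.1 and Theorem 3.2 now give the iteration bound.

**Theorem 4.1.** *Let $M$ have condition number at most $\kappa>1$. From a standard or feasible start, and for $0<\epsilon\le n\mu^0$, the Algorithm finds $(x,s)>0$ with $x^Ts<\epsilon$ and $\|s-Mx-q\|<\epsilon$ in at most*
$$c_\kappa\,n^{\alpha(\kappa)}\log n\;\log\frac{\max\{2n\mu^0,\|r^0\|\}}\epsilon$$
*iterations.*

**Proof.** Take $\sigma=\sigma_*(1-1/\log n)$. Then $\sigma\ge\sigma_*/2$ and $1/p\le\alpha+1/\log n$. Since $2<p<4$, we have $g\le\|u\|_p+\|\bar u\|_p$. Hölder's inequality and Theorem 3.2 give
$$\int_{\bar\mu/2}^{\bar\mu}g(\mu)\frac{d\mu}\mu\le c_\kappa(n\log^2n)^{1/p}\le c_\kappa n^\alpha\log n\qquad(0<\bar\mu\le\mu^0). \tag{18}$$
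This estimate is unaffected by the normalization of $M$.

Let $L=\lceil\log_2(\max\{2n\mu^0,\|r^0\|\}/\epsilon)\rceil$. Every iterate satisfies $x^Ts\le\exp(0.4)n\mu<2n\mu^0\nu$ and has residual $\nu r^0$. Thus an iteration is started only when $\nu\ge2^{-L}$, and it ends with $\nu\ge2^{-L-1}$. By Corollary 3.1, the number of iterations is at most $21(L+1)$ times the right side of (18). ∎

## 5. Lower bound

In this section we show that the exponent cannot be decreased. The construction begins with a small parametric *LCP* whose variables change status one after another, each of them quickly. A large block of further variables then makes the parameter move as the gap decreases.

Let $k\ge16$ and $0<\beta<1/2$, and consider the Cauchy matrix
$$H_{ij}=\frac{\sin\pi\beta}{\pi(j-i+\beta)},\qquad1\le i,j\le k.$$

**Lemma 6.** *The matrix $H$ is positive definite, and $C_0=(I+H)^{-1}(I-H)$ satisfies $\|C_0\|\le\tan(\pi\beta/2)$.*

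**Proof.** We have
$$H_{ij}=\frac1{2\pi}\int_0^{2\pi}\exp\big(\mathrm i\beta(\xi-\pi)\big)\exp\big(\mathrm i(j-i)\xi\big)\,d\xi.$$
Thus $H$ is a Toeplitz matrix whose symbol has modulus $1$ and real part at least $\cos\pi\beta$. By Parseval's identity, $\|Hh\|\le\|h\|$ and $h^THh\ge\cos(\pi\beta)\|h\|^2$. Therefore $2h^THh\ge\cos(\pi\beta)(\|h\|^2+\|Hh\|^2)$, which is equivalent to $\|h-Hh\|\le\tan(\pi\beta/2)\|h+Hh\|$. ∎

For a parameter $y\ge k/4$, put
$$q_i(y)=k^{-\beta}\big(i-\beta-(1-\beta)y\big),\qquad t=\min\{k,\lfloor y\rfloor\}\ge k/8.$$
We call $t$ the *front*, and write $d_j$ for the distance from $j$ to $\{t,t+1\}$. Let $z^*=z^*(y)$ be the vector $x-s$ at the solution of the *LCP* with data $(H,q(y))$.

**Lemma 7.** *We have $z_j^*\ge0$ for $j\le t$ and $z_j^*\le0$ for $j>t$. Moreover,*
$$|z_j^*|\ge\frac12\Big(\frac jk\Big)^\beta d_j^{1-\beta},\qquad\quad\sum_{j=1}^k\frac1{(1+|z_j^*|)^2}\le\frac c{1-2\beta}. \tag{19}$$

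**Proof.** Put $y_0=t+\beta+(1-\beta)(y-t)$. Then $y_0\ge t+\beta$, and $y_0\le t+1$ if $t<k$. Partial fractions give
$$F(\zeta):=(\zeta-y_0)\prod_{l=1}^t\frac{\zeta-l}{\zeta-l-\beta}=\zeta-\beta-(1-\beta)y+\sum_{j=1}^t\frac{R_j}{j+\beta-\zeta},$$
where
$$R_j=\beta(y_0-j-\beta)\prod_{l=1}^{j-1}\Big(1+\frac\beta l\Big)\prod_{l=1}^{t-j}\Big(1-\frac\beta l\Big)\ge0.$$
Set $x_j=k^{-\beta}\pi R_j/\sin\pi\beta$ for $j\le t$, and $x_j=0$ for $j>t$. Then $s=Hx+q(y)$ has entries $s_j=k^{-\beta}F(j)$. These vanish for $j\le t$ and are nonnegative for $j>t$. Hence $(x,s)$ is the solution.

By concavity, $1\pm\beta/l\ge(1\pm1/l)^\beta$. For $j<t$, the two products in $R_j$ are therefore at least $j^\beta$ and $(1-\beta)d_j^{-\beta}$, respectively. Also $y_0-j-\beta\ge d_j$ and $\pi\beta\ge\sin\pi\beta$. For $j>t+1$,
$$F(j)\ge d_j\prod_{l=j-t}^{j-1}\Big(1+\frac\beta l\Big)\ge d_j\Big(\frac j{d_j+1}\Big)^\beta.$$
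These estimates prove the first inequality in (19), which is trivial when $d_j=0$.

That inequality gives $|z_j^*|\ge d_j^{1-\beta}/8$ for $j\ge t/2$, and $|z_j^*|\ge j^{1-\beta}/32$ for $j<t/2$. The second inequality follows from $\sum_{l\ge1}l^{2\beta-2}\le2/(1-2\beta)$. ∎

Given $\kappa>1$ and $n$, choose
$$\rho'=\rho\Big(1-\frac1{\log n}\Big),\qquad\beta=\frac2\pi\arctan\rho',\qquad k=\Big\lfloor\Big(\frac{\rho^2n}{200\,\kappa\log n}\Big)^{\alpha}\Big\rfloor,\qquad m=n-2k.$$
Suppose for now that $k\ge16$. Then $k\le\sqrt n$, $m\ge n/2$, and $3-2\beta\le1/\alpha+2/\log n$. It follows that
$$\eta^2:=\frac{k^{3-2\beta}}m\le\frac{\rho^2}{30\,\kappa\log n},\qquad\quad1-2\beta\ge\frac4\pi\arctan\kappa^{-1/2}\ge\kappa^{-1/2}. \tag{20}$$

To obtain a symmetric matrix, we double the small problem. The matrix
$$\hat C=\frac12\begin{pmatrix}C_0+C_0^T&C_0-C_0^T\\C_0^T-C_0&-C_0-C_0^T\end{pmatrix}$$
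is symmetric. It maps $(h,h)$ to $(C_0h,-C_0h)$ and $(h,-h)$ to $(C_0^Th,C_0^Th)$. Hence $\|\hat C\|=\|C_0\|\le\rho'$.

For $a\ge0$, take $y=k(1+a)/4$ and put $\hat z(a)=(z^*(y),-z^*(y))$. By (8), $z^*=C_0|z^*|-(I+C_0)q(y)$. Therefore
$$\hat z(a)=\hat C|\hat z(a)|+b_0+ab_1, \tag{21}$$
where $b_0,b_1\in\mathbb R^{2k}$ do not depend on $a$. The definition of $q(y)$ gives $\|b_0\|\le3\eta\sqrt m$ and $\|b_1\|\le\eta\sqrt m$.

The *LCP* of order $n$ is now defined by
$$C=\begin{pmatrix}\hat C&b_1e^T/m\\eb_1^T/m&0\end{pmatrix},\qquad M=(I+C)^{-1}(I-C),\qquad q=-(I+C)^{-1}\begin{pmatrix}b_0\\0\end{pmatrix}, \tag{22}$$
where $e\in\mathbb R^m$. The off-diagonal blocks of $C$ have norm at most $\eta$, and $\eta^2\le\rho(\rho-\rho')$ by (20). Write $h=(h_A,h_B)$ for the parts of a vector of lengths $2k$ and $m$. Then
$$|h^TCh|\le\rho'\|h_A\|^2+2\eta\|h_A\|\|h_B\|\le\rho\|h\|^2.$$
So $M$ is symmetric with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$, and $C$ is the matrix associated with it in Lemma 1.

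To any positive pair $(x,s)$ we assign the number $a=e^Tw_B/m$, and with it the parameter $y=k(1+a)/4$ and its front.

**Lemma 8.** *Let $G\ge1$, and let $(x,s)>0$ satisfy $xs\le Ge$ and $\|s-Mx-q\|\le G$ for the problem (22). Then*
$$\|z_A-\hat z(a)\|\le c\kappa^{5/4}G,\qquad\quad a\le2\sqrt{\frac{x^Ts}m}+\frac{1+a}{10}+\frac{c\kappa^{5/4}G}{\sqrt n}.$$

**Proof.** Write $\hat z=\hat z(a)$, $D=\|z_A-\hat z\|$ and $f=w_A-|z_A|=2\min(x_A,s_A)$. By (8),
$$z_A=\hat C(|z_A|+f)+b_0+ab_1+\tilde r_A,\qquad z_B=e\,b_1^Tw_A/m+\tilde r_B,\qquad\|\tilde r\|\le2G.$$
Subtracting (21) and using $1/(1-\rho)\le\sqrt\kappa$, we get
$$D\le\sqrt\kappa\,(\|f\|+2G). \tag{23}$$

The bound on the products gives $f_i^2\le4G$ and $f_i|z_i|\le2G$. Hence
$$f_i^2(1+|\hat z_i|)\le f_i^2(1+|z_i|)+f_i^2|z_i-\hat z_i|\le4G\big(f_i+|z_i-\hat z_i|\big).$$
Divide by $1+|\hat z_i|$ and sum. Cauchy–Schwarz, (19), (20) and (23) give
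$$\|f\|^2\le c\kappa^{1/4}G(\|f\|+D)\le c\kappa^{3/4}G(\|f\|+G).$$
Thus $\|f\|\le c\kappa^{3/4}G$, and (23) proves the first claim.

By (21), $\|\hat z\|\le3\sqrt\kappa\,\eta\sqrt m\,(1+a)$. Therefore
$$\|z_B\|\le\eta(\|\hat z\|+D+\|f\|)+2G\le3\sqrt\kappa\,\eta^2\sqrt m\,(1+a)+c\kappa^{5/4}G,$$
where $3\sqrt\kappa\,\eta^2\le1/10$ by (20). Since $w_i\le|z_i|+2\sqrt{x_is_i}$, we have $a\le\|z_B\|/\sqrt m+2\sqrt{x^Ts/m}$. The second claim follows. ∎

**Theorem 5.1.** *For every $\kappa>1$ and $n\ge8$ there is an LCP of order $n$, with a symmetric positive definite matrix of condition number at most $\kappa$, that has the following property. Let $G\ge1$, and let $(x^l,s^l)$, $0\le l\le K$, be positive pairs such that*

1. *$x^0s^0\ge e$ and $(x^K)^Ts^K\le n/8$;*
2. *$x^ls^l\le Ge$ and $\|s^l-Mx^l-q\|\le G$ for all $l$;*
3. *$s^{l+1}\le Gs^l$ for all $l<K$.*

*Then, with an absolute constant $c>0$,*
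$$K\ge\frac{c\,\rho}{(\kappa G)^3}\Big(\frac n{\log n}\Big)^{\alpha(\kappa)}.$$

**Proof.** Take the problem (22) if $k\ge16$, and take $M=I$, $q=0$ otherwise. Put $R=\rho(\kappa G)^{-3}(n/\log n)^\alpha$. Condition 1 forces $K\ge1$, so we may assume that $R$ exceeds a large absolute constant. Since $\alpha<1/2$,
$$k+1\ge R\kappa^{5/2}G^3/\sqrt{200},\qquad\sqrt n\ge R\kappa^3G^3. \tag{24}$$
In particular $k\ge16$, and the last term in Lemma 8 is at most $1/10$.

At the first point, $w\ge2\sqrt{xs}\ge2e$. So $a\ge2$ and the front is at least $3k/4-1$. At the last point, Lemma 8 gives $a\le1+(1+a)/10+1/10$. So $a\le4/3$ and the front is at most $7k/12$. The front therefore decreases by at least $k/6-1$ in total.

Let $D_0=c\kappa^{5/4}G$ be the first bound in Lemma 8. Let $d$ be the least integer with $\sqrt d/8>D_0+G^{3/2}$, so that $d\le c\kappa^{5/2}G^3$.

Suppose that one step moves the front from $t$ to $t^+\le t-2d-1$, and consider the index $j=t^++d+1$. We have $j\ge k/8$, and $d_j\ge d$ with respect to both fronts. By Lemma 7, $z_j^*\ge\sqrt d/8$ before the step and $z_j^*\le-\sqrt d/8$ after it.

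Lemma 8 then gives $x_j>s_j$ before the step, so that $s_j\le\sqrt G$. After the step it gives $s_j>-z_j>G^{3/2}$. This contradicts condition 3.

Hence $K\ge(k/6-1)/(2d)$, which is at least $cR$ by (24). ∎

The hypotheses of the theorem hold for the usual Newton methods.

**Corollary 5.2.** *Fix $G_0\ge1$ and $\bar\theta<1$. On the problem of Theorem 5.1, each of the following methods needs $\Omega\big(\rho\kappa^{-3}(n/\log n)^{\alpha(\kappa)}\big)$ iterations to reach $x^Ts\le n/8$. The implied constant depends only on $G_0$ or $\bar\theta$.*

*(i) Any feasible method that starts at the point with $xs=e$ and moves to positive points $(x,s)+h(\Delta x,\Delta s)$, where $0<h\le1$ and*
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\hat\mu e-xs,\qquad0\le\hat\mu\le G_0\min\{1,\min_ix_is_i\}.$$

*(ii) The full-Newton-step method (6), from a standard start with $\gamma_p$ sufficiently large, with any updates $\theta\in(0,\bar\theta]$ that keep the iterates positive and $\delta\le1/5$. These iterations are needed after $\mu$ has fallen below $2/(1-\bar\theta)$.*

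**Proof.** In both cases, with $h=1$ and $\hat\mu=(1-\theta)\mu$ in (ii), a step satisfies
$$\frac{x_i^+}{x_i}+\frac{s_i^+}{s_i}=2-h+h\frac{\hat\mu}{x_is_i}. \tag{25}$$

In case (i), this gives $s^+\le(2+G_0)s$. Apply the arithmetic-geometric mean inequality to (25). If $x_is_i\ge\hat\mu$, the product $x_is_i$ does not increase. Otherwise $x_i^+s_i^+\le\hat\mu^2/(x_is_i)\le G_0^2$. So Theorem 5.1 applies with $G=G_0^2+2$.

In case (ii), take $\gamma_p\ge2\sqrt n$ so large that (4) holds and $\mu^0\ge2$. Then $\|r^0\|\le2\gamma_d\sqrt n\le\mu^0$, so every residual has norm at most $\mu$. All products lie in $[2\mu/3,3\mu/2]$, and (25) gives $s^+\le\frac52s$. Apply Theorem 5.1 with $G=3/(1-\bar\theta)$, beginning at the last iterate with $\mu\ge2$. ∎

Case (ii) includes the *Algorithm*. Case (i) includes Newton methods that do not increase the gap, use targets $\hat\mu\le x^Ts/n$, and stay in the wide neighborhood $x_is_i\ge x^Ts/(G_0n)$.

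For fixed $\kappa$, the exponent in Corollary 5.2 equals that in Theorem 4.1. For $\kappa=\log^2n$ we have $\alpha\ge1/2-1/\log n$, and the lower bound becomes $\Omega(\sqrt n/\log^{13/2}n)$.

## 6. Concluding remarks

For positive definite matrices with condition number at most a fixed $\kappa>1$, the full-Newton-step infeasible method with backtracking on $\theta$ has worst-case iteration exponent exactly $\alpha(\kappa)$. Bounded conditioning thus always improves on the classical exponent $1/2$. It cannot by itself account for the success of constant updates reported in [7], since the exponent exceeds $1/3$ however close $\kappa$ is to $1$.

The two bounds differ by logarithmic factors. The lower bound concerns a single constant-factor reduction of the gap, so we do not claim that the dependence on $\epsilon$ in Theorem 4.1 is sharp. It also does not cover methods that raise some products $x_is_i$ far above their average. Whether the same exponent governs *LCPs* over symmetric cones remains open, because the proof of Lemma 5 splits a scalar function at its zeros.
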